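# Multiplier empirical processes at the endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the supremum of the process $f\mapsto\sum_{i=1}^N(\xi_if(X_i)-\mathbb E\xi f)$ when the multiplier $\xi$ may depend on $X$ in an arbitrary way. Mendelson showed that for $q>2$ it is at most of order $\sqrt N\|\xi\|_{L_q}\tilde\Lambda(F)$, where $\tilde\Lambda$ is a chaining functional of the indexing class. We reach the endpoint of this estimate. In general $L_q$ may be replaced by $L^2\log L$, and by no larger space. If the linear span of $F$ has $\log N$ subgaussian moments, then $\tilde\Lambda(F)$ is multiplied by $\|\xi\|_{L_2}$ alone, and dependence costs only an additive term that involves the radius of $F$. Both facts follow from one inequality, which contains Mendelson's and has matching lower bounds in the subgaussian case for every law of $\xi$.

## 1 Introduction

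A multiplier process records the empirical correlation between one random variable and all the members of a class of functions. Let $X$ be distributed according to a probability measure $\mu$ on $\Omega$, let $\xi$ be a real random variable, and let $(\xi_i,X_i)_{i=1}^N$ be independent copies of the pair $(\xi,X)$. For a class $F$ on which $\mathbb E\xi f=\mathbb E\xi f(X)$ is defined, put

$$
M_N(F)=\sup_{f\in F}\Big|\sum_{i=1}^N\big(\xi_if(X_i)-\mathbb E\xi f\big)\Big|.
$$

To avoid questions of measurability, classes are assumed to be countable.

In regression, $\xi$ is the residual of the best predictor in the class. It depends on $X$ whenever the model is misspecified, and the squared loss guarantees only that $\xi\in L_2$. One would therefore like to control $M_N(F)$ with no assumption on the joint law of $(\xi,X)$, and with as little integrability of $\xi$ as possible.

Independent multipliers are well understood. Ledoux and Talagrand [11] showed that $L_{2,1}$ is exactly the space of independent multipliers that preserve the central limit theorem, and Han and Wellner [9] obtained sharp finite-sample inequalities. By an example of Alexander [1], no moment condition on $\xi$ plays that role in the dependent case. Some information on the structure of $F$ is needed.

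### 1.1 The complexity parameter and the norm of the multiplier

The information we use is the graded chaining functional of Mendelson [12].

**Definition 1.1.** For $r\ge1$ set $\|f\|_{(r)}=\sup_{1\le a\le r}\|f\|_{L_a}/\sqrt a$. A sequence of sets $F_s\subset F$ is admissible if $|F_0|=1$ and $|F_s|\le2^{2^s}$. Given an integer $s_0\ge0$ and seminorms $\mathsf n=(\mathsf n_s)_{s\ge s_0}$, possibly taking the value $+\infty$, let

$$
\Gamma(F,\mathsf n)=\inf\sup_{f\in F}\sum_{s\ge s_0}\min_{h\in F_s}\mathsf n_s(f-h)+\sup_{f\in F}\mathsf n_{s_0}(f),
$$

with the infimum over admissible sequences. We denote this quantity by $\tilde\Lambda_{s_0,u}(F)$ when $\mathsf n_s=2^{s/2}\|\cdot\|_{(u^22^s)}$, and by $\tilde\gamma_\alpha(F,\|\cdot\|)$ when $\mathsf n_s=2^{s/\alpha}\|\cdot\|$.

Up to a factor of $2$, $\tilde\Lambda_{s_0,u}$ is the functional from [12]. It is dominated by $\tilde\gamma_2(F,\psi_2)$ and may be much smaller. Recall that $F$ is $L$-subgaussian if $\|f-h\|_{\psi_2}\le L\|f-h\|_{L_2}$ for $f,h\in F\cup\{0\}$. In all that follows,

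$$
p=u^22^{s_0},\qquad d_2(F)=\sup_{f\in F}\|f\|_{L_2}.
$$

**Theorem 1.2** ([12, Theorem 1.9]). *Let $q>2$ and $u,w>c_0(q)$. With probability at least $1-c_1(q)w^{-q}N^{1-q/2}\log^qN-2e^{-c_2(q)p}$,*

$$
M_N(F)\le c_3(q)\,uw\sqrt N\,\|\xi\|_{L_q}\tilde\Lambda_{s_0,u}(F).
$$

This result has been developed in several directions. Mendelson [13] weakened the moment assumptions on $X$ for indexing sets with many symmetries, still with $q>2$. Thompson [20] refined the dependence on the confidence level in the subgaussian case. Genzel and Kipp [7] treated sub-exponential data, using a complexity term of the form $\gamma_1+\gamma_2$. Products of several subgaussian classes were studied in [2, 5]. To our knowledge, Theorem 1.2 has remained the best general estimate for heavy-tailed dependent multipliers.

One cannot simply put $q=2$ in Theorem 1.2. Let $Q(t)=\inf\{x\ge0:\Pr(|\xi|>x)\le t\}$. If $f(X)$ is a standard gaussian variable and $|\xi|$ increases with $|f(X)|$, then $\mathbb E\xi^2f^2\sim\int_0^1Q^2(t)\log(e/t)\,dt$. This suggests the following norms.

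**Definition 1.3.** For $1\le N\le\infty$ let

$$
\|\xi\|_{[N]}=\Big(\int_0^1Q^2(t)\log\frac{e}{\max\{t,1/N\}}\,dt\Big)^{1/2}.
$$

Thus $\|\xi\|_{[\infty]}<\infty$ exactly when $\xi\in L^2\log L$, that is, when $\mathbb E\xi^2\log(e+|\xi|)<\infty$. By Hölder's inequality,

$$
\|\xi\|_{L_2}\le\|\xi\|_{[N]}\le\min\Big\{\sqrt{\log(eN)}\,\|\xi\|_{L_2},\ c\sqrt{\tfrac q{q-2}}\,\|\xi\|_{L_q}\Big\}.
$$

Two questions arise. Is the obstruction caused by a single function the only one? And must it multiply the whole complexity of $F$?

### 1.2 The main results

The answer to the first question is positive.

**Theorem 1.4.** *There are absolute constants $c_1,c_2$ with the following property. Let $u\ge16$, $w\ge1$ and $p\ge\log(eN)$. With probability at least $1-w^{-2}-c_1e^{-p/32}$,*

$$
M_N(F)\le c_2\,uw\sqrt N\,\|\xi\|_{[N]}\tilde\Lambda_{s_0,u}(F).
$$

*The restriction $p\ge\log(eN)$ is not needed if $\tilde\Lambda_{s_0,u}(F)$ is replaced by $\tilde\gamma_2(F,\psi_2)$.*

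The answer to the second depends on the linear span of $F$. Under a moment condition on the span, the complexity is multiplied only by $\|\xi\|_{L_2}$.

**Theorem 1.5.** *There are absolute constants $c_1,c_2$ with the following property. Let $L\ge1$ and assume that $\|f\|_{(\log(eN))}\le L\|f\|_{L_2}$ for every $f\in\operatorname{span}F$. For $u\ge16$, $w\ge1$ and $s_0\ge0$, with probability at least $1-w^{-2}-c_1e^{-p/32}$,*

$$
M_N(F)\le c_2Luw\sqrt N\Big(\|\xi\|_{L_2}\tilde\Lambda_{s_0,u}(F)+\|\xi\|_{[N]}\,2^{s_0/2}d_2(F)\Big).
$$

The theorem fails if $\log N$ moments are replaced by $o(\log N)$ moments, even for subgaussian classes (Remark 4.3).

**Example.** For $T\subset\mathbb R^n$ let $F_T=\{\langle t,\cdot\rangle:t\in T\}$, $d_2(T)=\sup_{t\in T}\|t\|_2$ and $\ell_*(T)=\mathbb E\sup_{t\in T}|\langle G,t\rangle|$, where $G$ is a standard gaussian vector. Let $X$ be an isotropic $L$-subgaussian vector. Theorem 1.5 with $s_0=0$ and the majorizing measures theorem [19] give

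$$
M_N(F_T)\lesssim_L uw\sqrt N\big(\|\xi\|_{L_2}\ell_*(T)+\|\xi\|_{[N]}d_2(T)\big).
$$

Once the effective dimension $(\ell_*(T)/d_2(T))^2$ exceeds $\log(eN)$, every $\xi\in L_2$ therefore satisfies the bound known for independent multipliers.

Both theorems are special cases of one inequality, whose hypothesis splits the tails of the functions into a Euclidean part and a remainder.

**Assumption 1.1.** On $\operatorname{span}F$ there are a seminorm $\|\cdot\|_H$ induced by a semi-inner product $\langle\cdot,\cdot\rangle_H$ and an arbitrary seminorm $\|\cdot\|_B$, and there is a nondecreasing function $\phi\ge0$, such that for all $f\in\operatorname{span}F$ and $1\le k\le64\log(eN)$,

$$
\mu\big(|f|>\sqrt k\,\|f\|_H+\phi(k)\|f\|_B\big)\le e^{-k}.
$$

This places no restriction on a class with $\tilde\Lambda_{s_0,u}(F)<\infty$. By Markov's inequality one may always take

$$
\|\cdot\|_H=0,\qquad\|\cdot\|_B=\|\cdot\|_{(p)},\qquad\phi(k)=\min_{1\le r\le p}\sqrt r\,e^{k/r}.\tag{1.1}
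$$

For $y\in\mathbb R^N$, let $(y_i^*)$ be the nonincreasing rearrangement of $(|y_i|)$. Set $k_i=64\log(eN/i)$ and

$$
K_x(y)=\inf_{y=y'+y''}\big(\|y'\|_1+\sqrt x\,\|y''\|_2\big),\qquad\|y\|_\phi=\frac1{\sqrt p}K_p\big((y_i^*\phi(k_i))_{i=1}^N\big).
$$

In particular $\|y\|_\phi\le(\sum_i(y_i^*)^2\phi^2(k_i))^{1/2}$. When $\phi(k)=\sqrt k$ we write $\|y\|_{\log}$. The multiplier enters through the vectors

$$
\bar z=\big(Q(i/4N)\big)_{i=1}^N,\qquad z=(\xi_i^*+\bar z_i)_{i=1}^N.
$$

With probability at least $3/4$ one has $\bar z\le z\le2\bar z$ coordinatewise; see (4.2). Finally, let $d_H(F)=\sup_{f\in F}\|f\|_H$, and let

$$
\sigma_N(F)=\sup_{f\in F}\mathbb E\Big|\sum_{i=1}^N(\xi_if(X_i)-\mathbb E\xi f)\Big|
$$

be the mean deviation of a single function.

**Theorem 1.6.** *There are absolute constants $c_1,c_2$ with the following property. Let $F$ satisfy Assumption 1.1, let $u\ge16$ and $s_0\ge0$, and put*

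$$
R(y)=\|y\|_2\big(\tilde\Lambda_{s_0,u}(F)+\tilde\gamma_2(F,H)\big)+\|y\|_{\log}\,2^{s_0/2}d_H(F)+\|y\|_\phi\,\tilde\gamma_2(F,B).
$$

*Then, with probability at least $1-c_1e^{-p/32}$,*

$$
M_N(F)\le c_2uR(z)+4\sigma_N(F).
$$

Besides Theorems 1.4 and 1.5, this has the following consequences.

- It implies Theorem 1.2 in its whole range, without the factor $\log^qN$ (Corollary 4.2).
- For sub-exponential classes and $\xi\in L_q$, its proof lowers the coefficient of the $\gamma_1$ functional from $\sqrt N$ to $N^{1/q}$ (Corollary 4.4).

In the subgaussian case the coefficients in $R$ are the correct ones for each individual law of $\xi$.

**Theorem 1.7.** *There are absolute constants $c_1,c_2$ with the following property. Fix the law of $\xi$, integers $N,s_0\ge1$, and $u=16$.*

*(1) There are a joint law of $(\xi,X)$ and a $c_1$-subgaussian class $F$, with $d_2(F)\sim1$ and $\tilde\Lambda_{s_0,u}(F)\sim\tilde\gamma_2(F,\psi_2)\sim2^{s_0/2}$, such that with probability at least $c_2$,*

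$$
M_N(F)\ge c_2\big(\|\bar z\|_2+\|\bar z\|_{\log}\big)\tilde\Lambda_{s_0,u}(F).
$$

*(2) For every finite $T\subset\mathbb R^n$ there is a joint law of $(\xi,X)$, with $X$ standard gaussian, such that with probability at least $e^{-c_1p}$,*

$$
M_N(F_T)\ge c_2\Big(\|\bar z\|_2\big(\ell_*(T)+2^{s_0/2}d_2(T)\big)+\|\bar z\|_{\log}\,2^{s_0/2}d_2(T)\Big).
$$

Both lower bounds are of order $R(\bar z)$. In (1) take $\|\cdot\|_H=0$, $\|\cdot\|_B\sim\|\cdot\|_{\psi_2}$ and $\phi(k)=\sqrt k$. In (2) take $\|\cdot\|_H\sim\|\cdot\|_{L_2}$ and $\|\cdot\|_B=0$. The summands in these examples are symmetric given $|\xi_i|$. No centring is then needed, and by (4.1) the upper bound holds without $\sigma_N$.

Moreover, by (2.1) below, $\liminf_N\|\bar z\|_{\log}/\sqrt N\gtrsim\|\xi\|_{[\infty]}$ whenever $p=o(N)$. Thus a bound of order $\sqrt N\tilde\gamma_2(F,\psi_2)$ holds for all subgaussian classes and all joint laws *if and only if* $\xi\in L^2\log L$.

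From [12] we take the general plan: symmetrize, chain the conditioned Bernoulli process, and treat the large and small coordinates of each link separately. That plan alone cannot give Theorem 1.5, because any one link may be large precisely where $\xi$ is. The new ingredient, Theorem 3.1, shows that a single short random vector accounts for this alignment for all the links at once. We remove that vector before chaining, and so pay for it only once.

Section 2 deals with the Bernoulli process, Section 3 with the structure of the links, and Section 4 completes the proofs.

As for notation, $c,c_0,c_1,\dots$ are positive absolute constants that may differ between appearances. We write $a\lesssim b$ for $a\le cb$, and $a\sim b$ for a two-sided estimate; a subscript indicates dependence on a parameter. The $\ell_r$ norm of a vector is $\|\cdot\|_r$, and $p_s=u^22^s$. Enlarging the probability space, we write $|\xi|=Q(U)$ with $U$ uniform on $(0,1)$, and take the triples $(U_i,\xi_i,X_i)$ to be i.i.d.

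## 2 Chaining and corrected Bernoulli processes

The functional $K_x$ is a norm, invariant under permutations and changes of sign. If $x\le x'$ then $K_x\le K_{x'}\le\sqrt{x'/x}\,K_x$. For $x\ge1$, Holmstedt's formula (see [14]) states that

$$
K_x(y)\sim\sum_{i\le x}y_i^*+\sqrt x\Big(\sum_{i>x}(y_i^*)^2\Big)^{1/2}.\tag{2.1}
$$

The vector $(|a_ib_i|)$ is weakly majorized by $(a_i^*b_i^*)$, so $K_x((a_ib_i))\le K_x((a_i^*b_i^*))$. Since $\phi(k_i)$ is nonincreasing in $i$, it follows that for every permutation $\sigma$ and every $x\ge p$,

$$
K_x\big((y_i\phi(k_{\sigma(i)}))_i\big)\le\sqrt x\,\|y\|_\phi.\tag{2.2}
$$

For $x=p$ equality holds for some $\sigma$. Hence $\|\cdot\|_\phi$ is a seminorm that is invariant under permutations and changes of sign, and the same is true of $R$. Such seminorms are monotone in $(|y_i|)$.

Let $(\varepsilon_i)$ be independent random signs. For vectors $v_i$ in a Hilbert space, $\Pr(\|\sum\varepsilon_iv_i\|>t(\sum\|v_i\|^2)^{1/2})\le2e^{-t^2/2}$ by [16]. With the triangle inequality this gives

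$$
\Pr\Big(\Big\|\sum_{i=1}^N\varepsilon_iv_i\Big\|>K_x\big((\|v_i\|)_i\big)\Big)\le2e^{-x/2}.\tag{2.3}
$$

We need one chain that serves three functionals.

**Lemma 2.1.** *Let $\mathsf n^l$, $l\le3$, be at most three families of seminorms, each nondecreasing in $s$, with $0<\Gamma(F,\mathsf n^l)<\infty$. Let $F'\subset F$ be finite and $u\ge16$. There are finitely many sets $\mathcal G_s\subset\operatorname{span}F'$, $s\ge s_0$, with $|\mathcal G_s|\le e^{p_s/32}$, such that every $f\in F'$ can be written as $f=\sum_s\Delta_sf$ with $\Delta_sf\in\mathcal G_s$ and*

$$
\sum_s\mathsf n^l_s(\Delta_sf)\le27\,\Gamma(F,\mathsf n^l)\quad\text{for every }l.
$$

**Proof.** Normalize so that each $\Gamma(F,\mathsf n^l)=1$, and put $\mathsf n_s=\sum_l\mathsf n_s^l$. For each $l$ choose an admissible sequence $(F_s^l)$ whose chaining sums are at most $2$.

If $|F'|\le2^{2^s}$, let $\pi_s$ be the identity. Otherwise, partition $F'$ according to the nearest points $a_l\in F_s^l$. Let $\pi_s$ map each cell to a point $h$ of that cell which minimizes $\sum_l\mathsf n_s^l(h-a_l)$. Then $\mathsf n_s(f-\pi_sf)\le2\sum_l\mathsf n_s^l(f-a_l)$, and therefore $\sum_s\mathsf n_s(f-\pi_sf)\le12$.

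Put $\Delta_{s_0}f=\pi_{s_0+1}f$, and $\Delta_sf=\pi_{s+1}f-\pi_sf$ for $s>s_0$. Monotonicity in $s$ gives $\sum_s\mathsf n_s(\Delta_sf)\le3+24$. The map $\Delta_s$ takes at most $2^{9\cdot2^s}\le e^{p_s/32}$ values. ∎

**Lemma 2.2.** *Let $F'$ and $\Delta_s$ be as in Lemma 2.1. Fix $y\in\mathbb R^N$, $\omega_1,\dots,\omega_N\in\Omega$ and $D_1,\dots,D_N\in\operatorname{span}F$, and set*

$$
v(g)=\big(y_i(g(\omega_i)-\langle D_i,g\rangle_H)\big)_{i=1}^N.
$$

*With probability at least $1-ce^{-p/32}$, for every $f\in F'$,*

$$
\Big|\sum_{i=1}^N\varepsilon_iy_if(\omega_i)\Big|\le\sum_sK_{p_s}\big(v(\Delta_sf)\big)+\|f\|_H\,K_p\big((y_i\|D_i\|_H)_i\big).
$$

**Proof.** By linearity,

$$
\sum_i\varepsilon_iy_if(\omega_i)=\sum_s\sum_i\varepsilon_iv_i(\Delta_sf)+\Big\langle\sum_i\varepsilon_iy_iD_i,f\Big\rangle_H.
$$

Apply (2.3) with $x=p_s$ to each $g\in\mathcal G_s$, and once with $x=p$ to the vectors $y_iD_i$. The total probability of failure is at most $2e^{-p/2}+2\sum_se^{p_s/32-p_s/2}$. ∎

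It remains to choose the corrections $D_i$.

## 3 Structural results

Suppose that a subgaussian vector is conditioned on an event of probability $e^{-k}$. Its linear functionals are still unlikely to exceed $c\sqrt k$, but one loses all control of them below that level. We show that this control is restored by subtracting a random vector of length $O(\sqrt k)$, in any dimension.

### 3.1 A correction of bounded length

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $V$ be a finite-dimensional space of measurable functions on a probability space $(\Omega,P)$, equipped with a semi-inner product $\langle\cdot,\cdot\rangle_H$ and a seminorm $\|\cdot\|$. Let $k\ge1$, set $b(g)=\sqrt k\|g\|_H+\|g\|$, and assume that*

$$
P(|g|>b(g))\le e^{-k/2}\quad\text{for every }g\in V.
$$

*Then for every finite $\mathcal G\subset V$ there are a measurable map $D:\Omega\to V$ with $\|D\|_H\le2\sqrt k$, and random variables $\eta_g\ge0$ with $\mathbb Ee^{\eta_g}\le2$, such that for every $g\in\mathcal G$,*

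$$
|g-\langle D,g\rangle_H|\le4\|g\|+c\sqrt{\eta_g}\,\|g\|_H\quad\text{on the event }\{|g|\le b(g)\}.
$$

The statement was suggested by gaussian concentration, together with van Handel's theorem that subgaussian vectors are dominated by gaussian ones in the convex order [10, 18]. Those tools do not apply when the tail is known at only one level. Our proof combines Maurey's sampling method [17] with the change of measure used in PAC-Bayesian arguments [4].

**Proof.** If $\|g\|_H=0$ one may take $\eta_g=0$. By homogeneity, assume that $\|g\|_H=1$ on $\mathcal G$.

*Step 1: reduction to an average.* For $\omega\in\Omega$ and $D\in V$ put

$$
y_g=\big(|g(\omega)-\langle D,g\rangle_H|-4\|g\|\big)_+,\qquad\Psi_g(\omega,D)=\mathbf 1_{\{|g(\omega)|\le b(g)\}}\exp(y_g^2/514).
$$

It suffices to find a measurable $D$ with $\|D\|_H\le2\sqrt k$ and $\max_g\mathbb E\Psi_g(\omega,D(\omega))\le c$. Indeed, by Jensen's inequality one may then take for $\eta_g$ a small multiple of $y_g^2\mathbf 1_{\{|g|\le b(g)\}}$.

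Each $\Psi_g$ is convex in $D$. Hence the vectors in $\mathbb R^{\mathcal G}$ that dominate $(\mathbb E\Psi_g)_g$ for some such $D$ form a convex set. By the separation theorem it is enough to fix a probability measure $\nu_0$ on $\mathcal G$ and to find $D$ for which

$$
\mathbb E\int\Psi_g(\omega,D(\omega))\,d\nu_0(g)\le c.\tag{3.1}
$$

*Step 2: sampling.* Let $\nu$ be the law of $\lambda g$, where $g\sim\nu_0$ and $\lambda$ is an independent standard gaussian variable. Let $V_\omega=\{t\in V:|t(\omega)|\le b(t)\}$. Call $\omega$ *regular* if

$$
\nu^{\otimes m}(t_1+\dots+t_m\notin V_\omega)\le e^{-k/4}\quad\text{for all integers }1\le m\le k.
$$

By Fubini's theorem and Markov's inequality, $P(\omega\text{ is not regular})\le ke^{-k/4}$.

Fix a regular $\omega$. Let $\rho$ be a probability measure on $V_\omega$ with finite second moments and finite relative entropy $h=\int\log(d\rho/d\nu)\,d\rho$. Put

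$$
\bar t=\int t\,d\rho,\qquad v^2=\int\|t\|_H^2\,d\rho,\qquad a=\int\|t\|\,d\rho.
$$

We claim that

$$
\bar t(\omega)\le2\sqrt k\,\|\bar t\|_H+4a+4\sqrt{32(1+h)}\,v.\tag{3.2}
$$

If $1+h>k/16$, this follows from $\bar t(\omega)\le\int b(t)\,d\rho\le\sqrt k\,v+a$.

Otherwise let $m=\lfloor k/(16(1+h))\rfloor\ge1$, so that $k/m\le32(1+h)$. Let $S=t_1+\dots+t_m$, where the $t_j$ are independent with law $\rho$. The relative entropy of $\rho^{\otimes m}$ with respect to $\nu^{\otimes m}$ is $mh$. Thus, for every event $A$,

$$
\rho^{\otimes m}(A)\log\frac1{\nu^{\otimes m}(A)}\le mh+\log2\le\frac k{16}.
$$

As $\omega$ is regular, $S\in V_\omega$ with probability at least $3/4$. On that event $m\bar t(\omega)\le|S(\omega)-m\bar t(\omega)|+b(S)$. By symmetrization, and since $|t_j(\omega)|\le b(t_j)$,

$$
\mathbb E|S(\omega)-m\bar t(\omega)|\le2\,\mathbb E\Big(\sum_jt_j(\omega)^2\Big)^{1/2}\le2\sqrt{km}\,v+2ma.
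$$

Since $\|\cdot\|_H$ is Hilbertian,

$$
\mathbb Eb(S)\le\sqrt k\big(m\|\bar t\|_H+\sqrt m\,v\big)+ma.
$$

Markov's inequality now gives $\frac34\bar t(\omega)\le\sqrt k\|\bar t\|_H+3a+3\sqrt{k/m}\,v$, which proves (3.2).

*Step 3: the choice of $D$.* For a regular $\omega$, consider

$$
W(D)=\int_{V_\omega}\exp\big(t(\omega)-\langle D,t\rangle_H-4\|t\|-128\|t\|_H^2\big)\,d\nu(t).
$$

We show that the minimum of $W$ on the ball $\{\|D\|_H\le2\sqrt k\}$ is at most $e$. This is clear if $\nu(V_\omega)=0$. Otherwise let $D_0$ be a minimizer, which exists because the ball is compact modulo the null space of $\|\cdot\|_H$. Let $\rho$ be the probability measure on $V_\omega$ whose $\nu$-density is proportional to the integrand at $D_0$.

The gradient of $W$ at $D_0$ is $-W(D_0)\bar t$. Hence $D_0$ maximizes $\langle\cdot,\bar t\rangle_H$ on the ball, so $\langle D_0,\bar t\rangle_H=2\sqrt k\|\bar t\|_H$. Integrating $\log(d\rho/d\nu)$ with respect to $\rho$ yields

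$$
\log W(D_0)=\bar t(\omega)-2\sqrt k\|\bar t\|_H-4a-128v^2-h\le1,
$$

by (3.2) and the inequality $4\sqrt{32(1+h)}\,v\le1+h+128v^2$.

Fix a dense sequence in the ball. For regular $\omega$, let $D(\omega)$ be its first element with $W<3$. For all other $\omega$, let $D(\omega)=0$. This map is measurable.

*Step 4: verification of (3.1).* If $g\in V_\omega$, then $\lambda g\in V_\omega$ for all $\lambda$. If also $y_g>0$, keep only those $\lambda$ that have the sign of $g(\omega)-\langle D,g\rangle_H$. The integral over $\lambda$ in $W(D)$ is then at least

$$
\frac1{\sqrt{2\pi}}\int_0^\infty e^{\lambda y_g-257\lambda^2/2}\,d\lambda\ge\frac{\exp(y_g^2/514)}{2\sqrt{257}}.
$$

So $\int\Psi_g\,d\nu_0\le1+33W(D(\omega))\le100$ at regular points. At the other points $\Psi_g\le e^{k/514}$. The left-hand side of (3.1) is therefore at most $100+ke^{-k/4+k/514}\le c$. ∎

### 3.2 The coordinates of a corrected link

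The next lemma separates the large coordinates from the rest.

**Lemma 3.2.** *Let $\ell_1,\dots,\ell_N\ge0$ be i.i.d. with $\Pr(\ell_1>t)\le6e^{-t/4}$ for $t\ge0$, and let $x>0$. With probability at least $1-e^{-x/16}$ there is $0\le m\le N$ for which $\sum_{i\le m}\ell_i^*\le x$ and $\ell_i^*\le k_i$ for all $i>m$.*

**Proof.** Let $m$ be the largest index with $\ell_m^*>k_m$, or $0$ if there is none. If the conclusion fails, then $m\ge1$ and $\sum_{i\le m}\ell_i^*\ge(x+mk_m)/2$. Since $\mathbb Ee^{\ell_1/8}\le7\le e^2$, for a fixed $m$ this inequality has probability at most

$$
\binom Nm e^{2m}e^{-(x+mk_m)/16}\le e^{-m-x/16}.
$$

Summing over $m\ge1$ completes the proof. ∎

The large coordinates of a function $g$ will contribute

$$
[g]_{z,x}=\sup\Big\{\sum_{i\in I}z_i\|g\|_{L_{r_i}}:\ I\subset\{1,\dots,N\},\ r_i\ge1,\ \sum_{i\in I}r_i\le x\Big\}.
$$

By the Cauchy–Schwarz inequality,

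$$
[g]_{z,x}\le\sqrt x\,\|z\|_2\|g\|_{(x)}.\tag{3.3}
$$

**Theorem 3.3.** *Let $F$ satisfy Assumption 1.1, let $u\ge16$, and let $\mathcal G\subset\operatorname{span}F$ be finite. There is a measurable map $D$ for which the vectors $D_i=D(U_i,X_i)\in\operatorname{span}\mathcal G$ satisfy the following.*

*(a) With probability at least $1-e^{-p/16}$,*

$$
K_p\big((\xi_i\|D_i\|_H)_i\big)\le2\sqrt p\,\big(\|z\|_2+\|z\|_{\log}\big).
$$

*(b) For each $g\in\mathcal G$ and $x\ge p$, with probability at least $1-ce^{-x/16}$,*

$$
K_x\Big(\big(\xi_i(g(X_i)-\langle D_i,g\rangle_H)\big)_i\Big)\lesssim[g]_{z,x}+\sqrt x\,\|z\|_2\|g\|_H+\sqrt x\,\|z\|_\phi\|g\|_B.
$$

The essential feature of (b) is that $\|g\|_H$ is multiplied by $\|z\|_2$ and not by $\|z\|_{\log}$.

**Proof.** Let $J=\lceil\log N\rceil$. Put $A_j=\{e^{-j-1}<U\le e^{-j}\}$ for $0\le j<J$, and $A_J=\{U\le e^{-J}\}$. Then $\Pr(A_j)\ge e^{-j-1}$. Define $\kappa=4(j+1)$ on $A_j$, so that

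$$
4\le\kappa\le\min\{4\log(e/U),\,k_1\}.
$$

Write $b_k(g)=\sqrt k\|g\|_H+\phi(k)\|g\|_B$. By Assumption 1.1, for $k=4(j+1)$ and $g\in\operatorname{span}\mathcal G$,

$$
\Pr\big(|g(X)|>b_k(g)\mid A_j\big)\le e^{j+1-k}\le e^{-k/2}.
$$

Apply Theorem 3.1 to the law of $X$ given $A_j$, with $\|\cdot\|=\phi(k)\|\cdot\|_B$, and use the resulting $D$ and $\eta_g$ on $A_j$. Thus $\|D\|_H\le2\sqrt\kappa$ and $\mathbb E(e^{\eta_g}\mid A_j)\le2$.

For (a), apply Lemma 3.2 to $(\kappa_i)$ with $x=p$. By the Cauchy–Schwarz inequality, the $m$ indices with the largest $\kappa_i$ contribute at most $2\sqrt p\|z\|_2$ in $\ell_1$. By (2.2) the others contribute at most $2\sqrt p\|z\|_{\log}$.

We prove (b) in three steps.

*Step 1: pointwise estimates.* Fix $g$ and put $\tilde g=g(X)-\langle D,g\rangle_H$. Let $\Theta(y)=\mu(|g|\ge y)$ and $\tau=-\log\Theta(|g(X)|)$, so that $\Pr(\tau\ge t)\le e^{-t}$. The variable $\ell=\max\{\kappa,\tau+1\}$ satisfies

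$$
\Pr(\ell>t)\le e^{1-t/4}+e^{1-t}\le6e^{-t/4}.
$$

By Markov's inequality, $|g(X)|\le e^{\tau/r}\|g\|_{L_r}$ for every $r\ge1$. Hence

$$
|\tilde g|\le e\|g\|_{L_\ell}+2\sqrt\ell\,\|g\|_H.\tag{3.4}
$$

Next, set $\eta=\frac12\eta_g+\frac14\tau\mathbf 1_{\{\tau\ge\kappa\}}$. We claim that

$$
|\tilde g|\le4\phi(\ell)\|g\|_B+c\sqrt\eta\,\|g\|_H\qquad\text{whenever }\ell\le k_1.\tag{3.5}
$$

If $|g(X)|\le b_\kappa(g)$, this follows from Theorem 3.1. For the other case, note that by Assumption 1.1, if $1\le k\le k_1$ and $|g(X)|>b_k(g)$ then $\tau\ge k$. So $\tau\ge\kappa$, and since $\tau<\ell\le k_1$, also $|g(X)|\le b_\ell(g)$. Here $\ell\le2\tau$, which gives $|\tilde g|\le\phi(\ell)\|g\|_B+3\sqrt{2\tau}\|g\|_H$ and proves (3.5).

Finally, $\mathbb Ee^{\tau/2}\mathbf 1_{\{\tau\ge k\}}\le2e^{-k/2}$, so

$$
\mathbb E\big(\exp(\tfrac12\tau\mathbf 1_{\{\tau\ge\kappa\}})\mid A_j\big)\le1+2e^{-j-1}\le2.
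$$

By the Cauchy–Schwarz inequality, $\mathbb E(e^\eta\mid A_j)\le2$ for every $j$.

*Step 2: the Euclidean part.* Let $\eta_i,\ell_i,\tilde g_i$ be the values of these variables at $(U_i,X_i)$. We show that with probability at least $1-ce^{-x}$,

$$
K_x\big((\xi_i\sqrt{\eta_i})_i\big)\lesssim\sqrt x\,\|z\|_2.\tag{3.6}
$$

Let $I_j$ be the set of indices at which $A_j$ occurs. Put $T_j=\sum_{i\in I_j}\eta_i$ and $N_j=N\Pr(A_j)\ge e^{J-j-2}$. For every $\mathcal J\subset\{0,\dots,J\}$,

$$
\mathbb E\exp\Big(\sum_{j\in\mathcal J}T_j\Big)\le\Big(1+\sum_{j\in\mathcal J}\Pr(A_j)\Big)^N\le\exp\Big(\sum_{j\in\mathcal J}N_j\Big).
$$

Summing over $\mathcal J$,

$$
\mathbb E\exp\Big(\sum_j(T_j-2N_j)_+\Big)\le\prod_j(1+e^{-N_j})\le c.
$$

So with probability at least $1-ce^{-x}$ we have $\sum_j(T_j-2N_j)_+\le x$.

Note that $\sum_{j\ge J-1}N_j\le e$. On the last event we may therefore write $\eta_i=\eta_i'+\eta_i''$ with nonnegative terms, where $\sum_i\eta_i'\le x+2e\le2x$, the sum of $\eta_i''$ over $I_j$ is at most $2N_j$, and $\eta_i''=0$ on $I_j$ for $j\ge J-1$. Then $\sum_i|\xi_i|\sqrt{\eta_i'}\le\sqrt{2x}\|z\|_2$, and

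$$
\sum_i\xi_i^2\eta_i''\le2\sum_{j\le J-2}Ne^{-j}Q^2(e^{-j-1})\lesssim\sum_{i=1}^NQ^2(i/N)\le\|z\|_2^2.
$$

The middle inequality holds because $Ne^{-j-1}\ge1$ for $j\le J-2$, so the interval $(Ne^{-j-2},Ne^{-j-1}]$ contains at least $Ne^{-j-1}/4$ integers. This proves (3.6).

*Step 3: conclusion.* Apply Lemma 3.2 to $(\ell_i)$, and let $I$ index the $m$ largest values. Since $\sum_{i\in I}\ell_i\le x$, (3.4) gives

$$
\sum_{i\in I}|\xi_i\tilde g_i|\le e[g]_{z,x}+2\sqrt x\,\|z\|_2\|g\|_H.
$$

For $i\notin I$ we have $\ell_i\le k_{\sigma(i)}\le k_1$, where $\sigma(i)$ is the rank of $\ell_i$. So (3.5) applies to these indices. Its first term is controlled by (2.2) and its second by (3.6). ∎

## 4 Proofs of the main results

### 4.1 The upper bounds

**Proof of Theorem 1.6.** We may assume that the complexity terms are finite. By monotone convergence it suffices to bound $M_N(F')$ for a finite $F'\subset F$.

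Apply Lemma 2.1 to the families $2^{s/2}\|\cdot\|_{(p_s)}$, $2^{s/2}\|\cdot\|_H$ and $2^{s/2}\|\cdot\|_B$, omitting any that vanish on $F$. Apply Theorem 3.3 to $\mathcal G=\bigcup_s\mathcal G_s$, using (b) with $x=p_s$ for $g\in\mathcal G_s$. The total probability of failure is at most

$$
e^{-p/16}+c\sum_se^{p_s/32-p_s/16}\lesssim e^{-p/32}.
$$

Now use Lemma 2.2 conditionally on the sample, together with (3.3) and the bound $2^{s_0/2}d_H(F)\le\tilde\gamma_2(F,H)$. With $R_1=cuR$ and $\delta=ce^{-p/32}$, we obtain

$$
\Pr\Big(\max_{f\in F'}\Big|\sum_{i=1}^N\varepsilon_i\xi_if(X_i)\Big|>R_1(z)\Big)\le\delta.\tag{4.1}
$$

The threshold in (4.1) is random, so we give the desymmetrization in full. We use Daniels' identity [6] for the increasing order statistics of $N$ uniform variables:

$$
\Pr\big(U_{(i)}\ge\theta i/N\text{ for all }i\big)=1-\theta,\qquad0<\theta\le1.\tag{4.2}
$$

Taking $\theta=1/4$ shows that $\xi_i^*\le\bar z_i$ for all $i$ with probability at least $3/4$.

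Let $(\xi_i',X_i')$ be an independent sample, and set $\hat\xi=(\max\{|\xi_i|,|\xi_i'|\})_i$. By (4.1) for both samples, with probability at least $1-2\delta$,

$$
\max_{f\in F'}\Big|\sum_i\varepsilon_i\big(\xi_if(X_i)-\xi_i'f(X_i')\big)\Big|\le2R_1(\hat\xi)+2R_1(\bar z).\tag{4.3}
$$

Exchanging $(\xi_i,X_i)$ with $(\xi_i',X_i')$ does not change $\hat\xi$. Hence (4.3) has the same probability when the signs are removed.

Fix a first sample for which $M_N(F')>6R_1(z)+4\sigma_N(F)$, and let $f$ attain the maximum. With probability at least $1/2$, the second sample satisfies both

$$
\Big|\sum_i(\xi_i'f(X_i')-\mathbb E\xi f)\Big|\le4\sigma_N(F)\qquad\text{and}\qquad(\xi')_i^*\le\bar z_i\ \text{ for all }i.
$$

In that case the right-hand side of (4.3) is at most $2R_1((\xi_i)_i)+4R_1(\bar z)\le6R_1(z)$, so (4.3) without signs fails. Therefore $\Pr(M_N(F')>6R_1(z)+4\sigma_N(F))\le4\delta$. ∎

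The next lemma converts this bound into one involving norms of $\xi$.

**Lemma 4.1.** *One has $\mathbb E\|z\|_2^2\lesssim N\|\xi\|_{L_2}^2$ and $\mathbb E\|z\|_{\log}^2\lesssim N\|\xi\|_{[N]}^2$. Also, for $r=\max\{2,\log(eN)\}$,*

$$
\sigma_N(F)\lesssim\sqrt N\,\|\xi\|_{[N]}\sup_{f\in F}\|f\|_{(r)}.
$$

**Proof.** For $a=Q^2(m/N)$ we have $\sum_{i\le m}(\xi_i^*)^2\le ma+\sum_{i=1}^N(\xi_i^2-a)_+$, and the right-hand side has mean $N\int_0^{m/N}Q^2$. By monotonicity, $\sum_{i\le m}\bar z_i^2\le4N\int_0^{m/N}Q^2$. Hence

$$
\mathbb E\sum_{i\le m}z_i^2\le10N\int_0^{m/N}Q^2\qquad(1\le m\le N).
$$

The case $m=N$ is the first claim. Summation by parts gives $\mathbb E\sum_iz_i^2\log(eN/i)\le10N\|\xi\|_{[N]}^2$, which implies the second.

Let $\|f\|_{(r)}\le1$, and define $Q_f$ from $f(X)$ as $Q$ was defined from $\xi$. Markov's inequality with exponent $\log(e/t)$ gives $Q_f(t)\le e\sqrt{\log(e/t)}$ for $1/N\le t\le1$. The event $A=\{|f(X)|>Q_f(1/N)\}$ has probability at most $1/N$. By the Hardy–Littlewood inequality, $\mathbb E\xi^2f^2\mathbf 1_{A^c}\le e^2\|\xi\|_{[N]}^2$. By Hölder's inequality,

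$$
\mathbb E|\xi f|\mathbf 1_A\le\Big(\int_0^{1/N}Q^2\Big)^{1/2}\sqrt r\,N^{1/r-1/2}\lesssim\frac{\|\xi\|_{[N]}}{\sqrt N}.
$$

The mean deviation associated with $f$ is at most $\sqrt N\|\xi f\mathbf 1_{A^c}\|_{L_2}+2N\mathbb E|\xi f|\mathbf 1_A$, and the last claim follows. ∎

**Proof of Theorems 1.4 and 1.5.** For $1\le k\le64\log(eN)$, Markov's inequality with exponent $\max\{1,k/64\}$ shows that

$$
\mu\big(|f|>c_0\sqrt k\,\|f\|_{(\log(eN))}\big)\le e^{-k},\qquad c_0=e^{64}.
$$

For Theorem 1.4, take $\|\cdot\|_H=0$, $\|\cdot\|_B=c_0\|\cdot\|_{(\log(eN))}$ and $\phi(k)=\sqrt k$. If $p\ge\log(eN)$, then $\tilde\gamma_2(F,B)$ and $\sup_{f\in F}\|f\|_{(r)}$ are both at most $c\tilde\Lambda_{s_0,u}(F)$. For any $p$, all three quantities are at most $c\tilde\gamma_2(F,\psi_2)$.

For Theorem 1.5, take $\|\cdot\|_H=c_0L\|\cdot\|_{L_2}$ and $\|\cdot\|_B=0$. Then $\tilde\gamma_2(F,H)\lesssim L\tilde\Lambda_{s_0,u}(F)$ and $\sup_{f\in F}\|f\|_{(r)}\le Ld_2(F)$.

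By Lemma 4.1 and Markov's inequality, with probability at least $1-w^{-2}$,

$$
\|z\|_2\lesssim w\sqrt N\|\xi\|_{L_2}\qquad\text{and}\qquad\|z\|_{\log}\lesssim w\sqrt N\|\xi\|_{[N]}.
$$

Both results follow from Theorem 1.6 and the bound on $\sigma_N(F)$ in Lemma 4.1. ∎

Let us verify that Theorem 1.6 contains Theorem 1.2, also when $p<\log(eN)$.

**Corollary 4.2.** *Let $q>2$, $u\ge c_0(q)$ and $w\ge1$. With probability at least $1-c_1(q)w^{-q}N^{1-q/2}-2e^{-c_2(q)p}$,*

$$
M_N(F)\lesssim_q uw\sqrt N\,\|\xi\|_{L_q}\tilde\Lambda_{s_0,u}(F).
$$

**Proof.** Let $\|\xi\|_{L_q}=1$ and use (1.1), for which $\tilde\gamma_2(F,B)\le\tilde\Lambda_{s_0,u}(F)$. Fix $\alpha\in(1/q,1/2)$ and $r=r(q)\ge2q/(q-2)$ with $\alpha+64/r<1/2$. Assume that $u\ge\max\{16,\sqrt r\}$. By Hölder's inequality, $\sigma_N(F)\lesssim_q\sqrt N\tilde\Lambda_{s_0,u}(F)$.

The vector $a_i=e(eN/i)^\alpha$ dominates $\bar z$. Since $\phi(k_i)\le\sqrt r(eN/i)^{64/r}$, it satisfies $\|a\|_2+\|a\|_\phi\lesssim_q\sqrt N$. With $\beta=\alpha q-1>0$,

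$$
\Pr(\xi_j^*>a_j)\le\binom Nja_j^{-qj}\le e^{-qj}\exp\big(-\beta j\log(eN/j)\big).
$$

Hence, with probability at least $1-e^{-\beta p}$, either $\xi_j^*\le a_j$ for all $j$, or the largest $m$ with $\xi_m^*>a_m$ satisfies $m\log(eN/m)\le p$. In the second case $\log(eN)\le p$, so $\phi(k_i)\lesssim\sqrt{\log(eN/i)}$. By the Cauchy–Schwarz inequality, $\sum_{i\le m}\xi_i^*\phi(k_i)\lesssim\sqrt p\,\|(\xi_i)\|_2$. In both cases,

$$
\|z\|_2+\|z\|_\phi\lesssim_q\|(\xi_i)\|_2+\sqrt N.
$$

Finally, $\Pr(\sum_i\xi_i^2>2w^2N)\lesssim_qw^{-q}N^{1-q/2}$. This follows from the von Bahr–Esseen inequality for $q\le4$ and from the Fuk–Nagaev inequality for $q>4$; see [15]. Now apply Theorem 1.6. ∎

### 4.2 The lower bounds

**Proof of Theorem 1.7.** Let $G_0$ be a standard gaussian variable, and define $\chi(t)$ by $\Pr(|G_0|>\chi(t))=t$. Then $\chi(t)\gtrsim\sqrt{\log(e/t)}$ for $t\le1/4$, and $\varepsilon\chi(U)$ is standard gaussian if $\varepsilon$ is an independent sign. Put $\zeta=(Q(U_i)\chi(U_i))_{i=1}^N$.

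We first show that for fixed $a,b\ge0$, with probability at least $1/32$,

$$
a\|(\xi_i)\|_2+bK_p(\zeta)\gtrsim a\|\bar z\|_2+b\sqrt p\,\|\bar z\|_{\log}.\tag{4.4}
$$

Pool $16$ independent samples. The number of the $16N$ uniform variables that fall in $[0,i/4N]$ has mean $4i$. By Chernoff's inequality it is less than $i$ with probability at most $e^{-9i/8}$. As $\sum_{i\ge1}e^{-9i/8}<1/2$, with probability at least $1/2$ the $i$-th smallest variable is at most $i/4N$ for all $i\le N$. On that event the pooled sample satisfies (4.4). By the triangle inequality, so does one of the $16$ samples, with a constant $16$ times smaller. This proves (4.4).

Montgomery-Smith [14] proved that $\Pr(\sum_i\varepsilon_iy_i\ge cK_x(y))\ge ce^{-x/c}$ for all $y$ and all $x>0$. Consider

$$
S=\sum_{i=1}^N\xi_i\big(G_i+\varepsilon_i\chi(U_i)\big),
$$

where the $G_i$ are independent standard gaussian variables. Conditionally on $(\xi_i,U_i)_{i=1}^N$, the gaussian and Bernoulli parts of $S$ are independent. Thus, conditionally, for every $x>0$,

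$$
\Pr\Big(S\ge c\big(\sqrt x\,\|(\xi_i)\|_2+K_x(\zeta)\big)\Big)\ge ce^{-x/c}.\tag{4.5}
$$

(1) Let $n=2^{2^{s_0}}$ and $X=(G^{(j)}+\varepsilon^{(j)}\chi(U))_{j=1}^n$, where the gaussian variables and the signs are independent of each other and of $(\xi,U)$. Let $F$ consist of the coordinate functionals. They are uncorrelated, and each has law $N(0,2)$. So $F$ is $c_1$-subgaussian, and taking $F_s=F$ for $s\ge s_0$ gives the stated values of the functionals.

Conditionally on $(\xi_i,U_i)_{i=1}^N$, the $n$ sums are independent copies of $S$. Use (4.5) with $x=\theta p$, where the absolute constant $\theta\le1$ is so small that $e^{-x/c}\ge1/n$. With constant conditional probability,

$$
M_N(F)\gtrsim\sqrt p\,\|(\xi_i)\|_2+K_p(\zeta),
$$

and (4.4) completes the proof.

(2) Let $d=d_2(T)$, and choose a unit vector $t_0$ with $dt_0\in T$. Let $G^\perp$ be an independent standard gaussian vector in $t_0^\perp$. Then

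$$
X=2^{-1/2}\big(G_0+\varepsilon\chi(U)\big)t_0+G^\perp
$$

is standard gaussian. Conditionally on $(\xi_i,U_i)_{i=1}^N$, the sum $\sum_i\xi_iX_i$ has the law of $Z=2^{-1/2}St_0+\|(\xi_i)\|_2G^\perp$.

Write $\|v\|_T=\sup_{t\in T}|\langle v,t\rangle|$. Testing against $dt_0$ gives $\|Z\|_T\ge2^{-1/2}d|S|$. Since $\|t_0\|_T=d$, the triangle inequality then gives $2\|Z\|_T\ge\|(\xi_i)\|_2\|G^\perp\|_T$.

Also, $\mathbb E\|G^\perp\|_T\ge\ell_*(T)-d$, and a gaussian seminorm is at least half its mean with probability at least $c$. Combining this with (4.5) for $x=p$, with conditional probability at least $ce^{-p/c}$,

$$
\|Z\|_T\gtrsim\big(\ell_*(T)+\sqrt p\,d\big)\|(\xi_i)\|_2+dK_p(\zeta).
$$

Again (4.4) completes the proof. ∎

**Remark 4.3.** The number of moments in Theorem 1.5 is of the right order. Let $2\le k=o(\log N)$ and $\lambda=\min\{N^{1/(2k)},\sqrt{\log N}\}$, so that $\lambda\to\infty$. Take an event $A$ of probability $N^{-1/2}$, and put

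$$
\xi=N^{1/4}\mathbf 1_A,\qquad Y=\lambda\mathbf 1_A+\mathbf 1_{A^c},\qquad X=Y\cdot(\varepsilon^{(1)},\dots,\varepsilon^{(n)}),\qquad n=2^{\lceil4\sqrt N\rceil},
$$

with independent signs. Let $F$ be the class of coordinate functionals.

Since $\|Y\|_{L_k}\le2$, Khintchine's inequality gives $\|f\|_{(k)}\le2\|f\|_{L_2}$ on $\operatorname{span}F$. Since $\|Y\|_{\psi_2}\lesssim1$, the class is $c$-subgaussian and $\tilde\Lambda_{0,u}(F)\lesssim\sqrt{\log n}\sim N^{1/4}$. The bound of Theorem 1.5 with $s_0=0$ would thus be $cuwN^{3/4}$.

However, with probability tending to $1$, between $\sqrt N/2$ and $2\sqrt N$ of the multipliers are nonzero, and some coordinate of $X$ is positive at all of them. On that event $M_N(F)\ge\lambda N^{3/4}/2$.

### 4.3 Sub-exponential classes and log-concave ensembles

We close with a setting in which both seminorms of Assumption 1.1 are used. Suppose that

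$$
\|f\|_{L_r}\le\sqrt r\,\|f\|_H+r\|f\|_B\qquad\text{for all }r\ge1\text{ and }f\in\operatorname{span}F.\tag{4.6}
$$

This holds for every $F\subset L_{\psi_1}$, with $\|\cdot\|_H=0$ and $\|\cdot\|_B=c\|\cdot\|_{\psi_1}$.

**Corollary 4.4.** *Under (4.6), Theorem 1.6 holds with $\phi(k)=k$ and with the term $\|y\|_2\tilde\Lambda_{s_0,u}(F)$ replaced by $u\|y\|_\infty\tilde\gamma_1(F,B)$. In particular, for $q>2$ and $w\ge1$, with probability at least $1-w^{-q}-ce^{-p/32}$,*

$$
M_N(F)\lesssim_qw\|\xi\|_{L_q}\Big(u\sqrt N\big(\tilde\gamma_2(F,H)+\tilde\gamma_2(F,B)\big)+u^2N^{1/q}\,\tilde\gamma_1(F,B)\Big).
$$

**Proof.** By Markov's inequality, Assumption 1.1 holds with $\phi(k)=k$ once both seminorms are multiplied by $e$. Repeat the proof of Theorem 1.6 with two changes. Replace (3.3) by

$$
[g]_{z,x}\le\sqrt x\,\|z\|_2\|g\|_H+x\|z\|_\infty\|g\|_B,
$$

and apply Lemma 2.1 to the families $2^{s/2}\|\cdot\|_H$, $2^{s/2}\|\cdot\|_B$ and $2^s\|\cdot\|_B$. This proves the first claim.

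Since $Q(t)\le t^{-1/q}\|\xi\|_{L_q}$, (4.2) shows that with probability at least $1-w^{-q}$, $z_i\le3w\|\xi\|_{L_q}(N/i)^{1/q}$ for all $i$. Then $\|z\|_\infty\le3wN^{1/q}\|\xi\|_{L_q}$, while $\|z\|_2$, $\|z\|_{\log}$ and $\|z\|_\phi$ are at most $c(q)w\sqrt N\|\xi\|_{L_q}$. Finally, $\sigma_N(F)\le\sqrt N\|\xi\|_{L_q}\sup_f\|f\|_{L_{2q/(q-2)}}$, which by (4.6) is absorbed by the first term. ∎

Let $X$ be an isotropic, unconditional, log-concave vector in $\mathbb R^n$. By [3, 8], as explained in [12, Section 4.3],

$$
\|\langle X,t\rangle\|_{L_r}\lesssim\sqrt r\|t\|_2+r\|t\|_\infty.
$$

Let $\mathcal E(T)$ be defined like $\ell_*(T)$, with independent symmetric exponential variables in place of gaussian ones. For $s_0=0$, Talagrand's theorems [19] give

$$
\tilde\gamma_2(T,\ell_\infty)\le\tilde\gamma_2(T,\ell_2)\lesssim\ell_*(T),\qquad\tilde\gamma_2(T,\ell_2)+\tilde\gamma_1(T,\ell_\infty)\lesssim\mathcal E(T).
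$$

Here Theorem 1.2 yields a bound of order $\sqrt N\|\xi\|_{L_q}\mathcal E(T)$. Corollary 4.4 shows that with probability at least $1-w^{-q}-ce^{-u^2/32}$,

$$
M_N(F_T)\lesssim_qw\|\xi\|_{L_q}\big(u\sqrt N\,\ell_*(T)+u^2N^{1/q}\mathcal E(T)\big),
$$

so the leading term is governed by the gaussian width.

The endpoint is reached here as well. We have $\|z\|_{\log}+\|z\|_\phi\lesssim\log(eN)\|z\|_2$. Splitting the chaining sum at $2^{s/2}=\log(eN)$ shows that

$$
\log(eN)\,\tilde\gamma_2(T,\ell_\infty)\lesssim\tilde\gamma_1(T,\ell_\infty)+d_2(T)\log^2(eN).
$$

By Lemma 4.1, $\sigma_N(F_T)\lesssim\sqrt N\|\xi\|_{L_2}d_2(T)\log(eN)$. Hence, for every $\xi\in L_2$, with probability at least $1-w^{-2}-ce^{-u^2/32}$,

$$
M_N(F_T)\lesssim u^2w\sqrt N\,\|\xi\|_{L_2}\big(\mathcal E(T)+d_2(T)\log^2(eN)\big).
$$
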